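# The Price of Protecting John's Lottery in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Nash welfare in linear bandits protect early participants with a lottery whose mean is the center of the John ellipsoid of the action set. They use this lottery half of the time, so a participant is promised only half of its value. We ask what it costs to promise all of it, in every round.

The minimax Nash regret is then $\widetilde\Theta(\sigma d^{5/4}/\sqrt T)$, compared with $\widetilde\Theta(\sigma d/\sqrt T)$ without the promise. The exponent of $d$ depends on which center is protected. It is $1$ for the mean of the D-optimal design and for the centroid, $5/4$ for the John center, and $3/2$ for the Minkowski center, although all four have the same worst-case welfare floor. We also determine the cost of promising any fraction of the lottery's value, and characterize the cost of every interior baseline on finite action sets with an intercept. All rates are tight up to logarithmic factors.

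## 1 Introduction

When each round of a bandit problem serves a different person, as in a clinical trial, a good average reward can hide poor treatment of early participants. Nash regret (Barman et al., 2023) responds by scoring an algorithm through the geometric mean of its per-round expected rewards.

For linear bandits, Sawarni et al. (2023) observed that a lottery whose mean is the John center of the action set earns at least a $1/(d+1)$ fraction of the optimal reward, without any data. Sarkar, Pandey and Ray Chowdhury (2026) built on this in FairLinBandit, which has Nash regret $\widetilde O(\sigma d/\sqrt T)$. In its first phase, a fair coin decides between John's lottery and a D-optimal design.

A participant could object to that coin. John's lottery is available to everyone before the trial begins, yet the trial guarantees only half of its value. This raises the question we study:

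> *How fast can one learn if no participant may be worse off, in expectation, than under John's lottery?*

For ordinary multi-armed bandits, John's lottery and the D-optimal design are both uniform, so there is no conflict. For linear bandits the conflict has a polynomial price. Our contributions are as follows.

(i) Protecting John's lottery has minimax Nash regret $\widetilde\Theta(\sigma d^{5/4}/\sqrt T)$. Our algorithm finds small improvements inside the John ellipsoid and spends them on exploring distant arms.

(ii) We determine the rate for four classical centers, and for every protected fraction of their value. The Minkowski center, which maximizes the welfare floor, is the most expensive of them. The D-optimal mean and the centroid cost only logarithmic factors.

(iii) Our algorithms protect each round exactly under Gaussian noise, and up to $2T^{-4}$ under sub-Gaussian noise. Our lower bounds hold even if protection is required only on average over the rounds.

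(iv) On finite action sets with an intercept, the price of any interior baseline is given by a G-optimal design problem with a prescribed mean.

Earlier work is discussed in Appendix A.

## 2 Problem Statement

In each of $T$ rounds, the learner pulls an arm $x_t\in\mathcal X\subset\mathbb R^d$ and observes a reward with mean $\mu(x_t)=\langle x_t,\theta^*\rangle$. We use the model of Sarkar, Pandey and Ray Chowdhury (2026), with $d\ge2$.

**Assumption 2.1.** The set $\mathcal X$ is compact, spans $\mathbb R^d$ and lies in the unit ball. Moreover, $\|\theta^*\|\le1$ and $\mu\ge0$ on $\mathcal X$. Rewards are independent across pulls and $\sigma$-sub-Gaussian.

Put $\mu^*=\max_{\mathcal X}\mu$ and $\mu_t=\mathbb E\,\mu(x_t)$. The Nash regret and the average regret are
$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t\le T}\mu_t\Big)^{1/T},\qquad \mathrm{AR}_T=\mu^*-\frac1T\sum_{t\le T}\mu_t .$$
They satisfy $\mathrm{NR}_T\ge \mathrm{AR}_T$.

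**Lotteries and centers.** A *lottery* is a distribution on $\mathcal X$. Its value depends only on its mean, a point of $K=\operatorname{conv}\mathcal X$. All geometry is taken within the affine hull of $K$, which has dimension $k\in\{d-1,d\}$.

The *symmetry* $\gamma(b)$ of a point $b\in K$ is the largest $\gamma\le1$ with $b-\gamma(K-b)\subseteq K$. Nonnegativity of $\mu$ gives the welfare floor
$$\mu(b)\ge\frac{\gamma(b)}{1+\gamma(b)}\,\mu^*. \tag{1}$$

For compact $S\subseteq\mathcal X$, apply the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Chapter 21) to the vectors $(x,1)$. It gives a *D-optimal design* $\nu_S$ on $S$ whose mean $m$ and covariance $\Sigma$ satisfy
$$x-m\in\operatorname{range}\Sigma,\qquad \|\Sigma^{-1/2}(x-m)\|^2\le d\qquad(x\in S). \tag{2}$$

We consider four centers:

- $c_D$, the mean of $\nu_{\mathcal X}$;
- $c_G$, the centroid of $K$;
- $c_J$, the center of the largest-volume ellipsoid in $K$ (the John center);
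- $c_M$, a maximizer of $\gamma$ (a Minkowski center).

Each has $\gamma\ge1/d$, and hence value at least $\mu^*/(d+1)$. This is classical for the last three (Grünbaum, 1963), and Lemma B.2 covers $c_D$. On a simplex, all four coincide.

**Definition 2.2.** Let $b\in K$ and $\lambda\in[0,1]$. An algorithm is *$(b,\lambda)$-protective* if, on every instance with action set $\mathcal X$,
$$\mu_t\ge(1-\lambda)\mu(b)-1/T\qquad\text{for all }t\le T. \tag{3}$$
It is *exactly* protective if, in addition, the term $1/T$ can be dropped when the noise is $N(0,\sigma^2)$. We write $\mathfrak R_T(\mathcal X,b,\lambda)$ for the minimax Nash regret among $(b,\lambda)$-protective algorithms.

The learner knows $b$ but not $\mu(b)$. Our main interest is in $\lambda=0$.

**Notation.** Inverses of singular matrices are pseudo-inverses. We set
$$D=\tfrac12(d+1)(d+2),\qquad h=\min\{d,\,2\log|\mathcal X|\},\qquad \kappa=\sqrt{8\log T}.$$
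For $y\in K$, let $\pi_y$ be a lottery with mean $y$ and at most $d+1$ atoms. By Carathéodory's theorem, any lottery can be replaced by one with the same mean and covariance and at most $D$ atoms. We do this for all designs.

The *width* of a lottery $\pi$ with nonsingular covariance $\Sigma_\pi$ is
$$w(\pi)=\mathbb E\sup_{x\in\mathcal X}\langle g,\Sigma_\pi^{-1/2}x\rangle,\qquad g\sim N(0,I).$$
The condition $T\ge T_0$ means that $T$ exceeds a fixed polynomial in $d,\sigma,1/\sigma$ and $1/\gamma(b)$.

## 3 Our Algorithm: GuardLinBandit

Fix a baseline $b$ with $\gamma=\gamma(b)>0$. Identify the affine hull of $K$ with $\mathbb R^k$, placing the origin at $b$. The *advantage* $f(x)=\mu(x)-\mu(b)$ is then a linear function $\langle\theta,x\rangle$. Put $\Delta=\max_{\mathcal X}f\ge0$.

The algorithm uses three building blocks. Every lottery passed to them has at most $2D$ atoms.

**Batch$(\pi,n)$.** This lasts $\ell=\lceil n\rceil+H$ rounds, where $H=\lceil4D/\gamma\rceil$. We call $n$ its *nominal length*. Give each atom $a$ exactly $n_a=\lceil n\pi(a)\rceil$ slots. Fill the remaining $\ell_0$ slots with independent draws from $\pi_{y_0}$, where
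$$y_0=-\frac1{\ell_0}\sum_a\big(n_a-n\pi(a)\big)\,a$$
cancels the rounding error. Play the slots in uniformly random order. Record the average reward $\widehat\mu_a$ over the $n_a$ slots of each atom.

If $\pi\ge\beta\nu$ for a design $\nu$ with mean $m$ and covariance $\Sigma$, the batch yields the estimate
$$\widehat\zeta=\Sigma^{-1/2}\sum_a\nu(a)(a-m)\widehat\mu_a\qquad\text{of}\qquad\zeta=\Sigma^{1/2}\theta. \tag{4}$$
We call $\Sigma^{-1/2}\widehat\zeta$ the *least-squares estimate* for $\nu$.

**Probe$(y,\varepsilon)$.** This estimates $f(y)$ while playing a lottery with mean zero. Let $\alpha\in[\gamma,1]$ be maximal with $-\alpha y\in K$. Run
$$\text{Batch}\Big(\frac{\alpha\pi_y+\pi_{-\alpha y}}{1+\alpha},\ \frac{\kappa^2\sigma^2}{\alpha\varepsilon^2}\Big).$$
Return $Z=\sum_a\omega_a\widehat\mu_a$, where $\omega_a=(\pi_y(a)-\pi_{-\alpha y}(a))/(1+\alpha)$. Also compute $V=\sigma^2\sum_a\omega_a^2/n_a$ and $\delta=\Pr\{N(0,V)\ge\varepsilon\}$.

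**Guard$(\pi,n,\varepsilon)$.** Let $y$ be the mean of $\pi$, and run Probe$(y,\varepsilon)$.

- If $Z\ge\varepsilon$, the guard *passes*: run Batch$(\pi,n)$.
- Otherwise, run Batch$(\pi_{-\delta y/(1-\delta)},n)$, and then play a mean-zero lottery for all remaining rounds.

The small step away from $y$ after a failure compensates for the chance of passing by mistake.

**Algorithm 1: GuardLinBandit.** Start in Phase I with $S=\mathcal X$ and $W=1$. Repeat the following epoch until round $T$.

1. Let $\nu=\nu_S$, with mean $m$ and covariance $\Sigma$.
2. In Phase I, run Probe$(m,W)$. If $Z\ge4W$, switch permanently to Phase II and set $\varepsilon_*=W$.
3. Compute $\widehat\theta$ using the subroutine of the current phase.
4. Keep those $x\in S$ with $\langle\widehat\theta,x\rangle\ge\max_{x'\in S}\langle\widehat\theta,x'\rangle-W/4$. Halve $W$.

An estimate is *accurate* if $|\langle\widehat\theta-\theta,x-x'\rangle|\le W/4$ for all $x,x'\in S$.

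### 3.1 Phase I (Exploration near the Baseline)

In this phase the D-optimal design may be worse than the baseline. We give two alternative subroutines. The constant $C_0$ is defined in Fact B.1.

**FixedDesign.** Fix a mean-zero lottery $\pi^\circ$ with nonsingular covariance. Run Batch$(\pi^\circ,(4C_0\kappa\sigma w(\pi^\circ)/W)^2)$ and return its least-squares estimate.

The second subroutine is for $b=c_J$. Choose coordinates in which the John ellipsoid is the unit ball $B$, so that $B\subseteq K\subseteq dB$.

**Algorithm 2: JohnBootstrap.**

1. Set $N=2^{19}\kappa^2\sigma^2d^{5/2}/W^2$ and $\beta=1/(d+1)$. Run Batch$(\beta\nu+(1-\beta)\pi_{-m/d},N)$. This lottery has mean zero.
2. Compute $\widehat\zeta$ for $\nu$ from the last batch, and put $\tau=\kappa\sigma/\sqrt{\beta N}$. If $16d\tau\le W$, **return** $\Sigma^{-1/2}\widehat\zeta$.
3. Put $L=32d\tau/W$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue greater than $L^2$, and let $Q=I-P$. Set
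$$v=\frac{\Sigma^{1/2}Q\widehat\zeta}{L\,\|Q\widehat\zeta\|}\in B,$$
with $v=0$ if $Q\widehat\zeta=0$.
4. Run Probe$(v,\beta W)$. If $Z<15\beta W$, **return** $\Sigma^{-1/2}P\widehat\zeta$.
5. Double $\beta$. Run Guard$(\beta\nu+(1-\beta)\pi_v,N,\beta W)$ and go to step 2.

### 3.2 Phase II (Elimination above the Baseline)

With high probability, every surviving arm now beats the baseline. Run Guard$(\nu,(4C_0\kappa\sigma/W)^2dh,\varepsilon_*)$ and return the least-squares estimate for $\nu$.

## 4 Theoretical Results

Below, $d_0$ is an absolute constant.

**Theorem 4.1 (The price of John's lottery).** *Let $T\ge T_0$. For every action set, GuardLinBandit with JohnBootstrap is exactly $(c_J,0)$-protective and satisfies*
$$\mathrm{NR}_T=O\Big(\frac{\sigma d^{5/4}(\log d)^{3/2}\log T}{\sqrt T}\Big).$$
*For each $d\ge d_0$, there is an action set on which every $(c_J,0)$-protective algorithm has $\mathrm{AR}_T=\Omega(\sigma d^{5/4}/\sqrt T)$ on some Gaussian instance.*

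The exponent $5/4$ also appears in the upper bound of Sawarni et al. (2023). There it comes from the choice of confidence intervals, whereas here no algorithm can improve it.

**Theorem 4.2 (Four centers).** *Let $d\ge d_0$, $T\ge T_0$ and $\lambda\in[0,1]$. For each center $c$ below,*
$$\sup_{\mathcal X}\ \mathfrak R_T(\mathcal X,c,\lambda)=\widetilde\Theta\Big(\frac{\sigma d}{\sqrt{(\lambda+\rho_c)\,T}}\Big).$$

| Center | $\rho_c$ | Rate at $\lambda=0$ |
|---|---|---|
| D-optimal mean | $1$ | $\sigma d/\sqrt T$ |
| Centroid | $1$ | $\sigma d/\sqrt T$ |
| John center | $d^{-1/2}$ | $\sigma d^{5/4}/\sqrt T$ |
| Minkowski center | $d^{-1}$ | $\sigma d^{3/2}/\sqrt T$ |

*The upper bounds are attained by exactly protective algorithms. The lower bounds lose no logarithmic factor, hold for $\mathrm{AR}_T$, and require only the average of (3) over $t$.*

The same rates hold for $p$-mean regret with $p\in[0,1]$, since it lies between $\mathrm{AR}_T$ and $\mathrm{NR}_T$.

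**Comparison with FairLinBandit.** The guarantee in its first phase corresponds to $c_J$ with $\lambda=1/2$. As $\lambda$ decreases, the minimax regret grows like $\lambda^{-1/2}$ until $\lambda\approx d^{-1/2}$. The remaining protection has no further polynomial cost.

**Remark.** The hard instances have $\mu(b)$ of order $T^{-1/2}$. This matters for $\lambda>0$, because the permitted loss is proportional to $\mu(b)$. For $\lambda=0$, both the constraint and the average regret are unchanged when a constant is added to all rewards.

### 4.1 Arbitrary Baselines

For $b$ in the relative interior of $K$, define
$$G(b)=\inf_\pi\ \max_{x\in\mathcal X}\ \|\Sigma_\pi^{-1/2}(x-b)\|^2,$$
where $\pi$ ranges over lotteries with mean $b$ and nonsingular covariance. We say that $\mathcal X$ *has an intercept* if it lies in an affine hyperplane. Every affine function on $K$ is then the restriction of a linear function on $\mathbb R^d$.

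**Theorem 4.3.** *Let $\mathcal X$ have an intercept, let $d\ge17$, and let $b$ lie in the relative interior of $K$. For all sufficiently large $T$, depending on $\mathcal X,b,\sigma$,*
$$\frac{\sigma}{32}\sqrt{\frac{G(b)}T}\ \le\ \mathfrak R_T(\mathcal X,b,0)\ \le\ O\Big(\sigma\sqrt{\frac{G(b)\,h}{T}}\,\log G(b)\,\log T\Big).$$

For finite $\mathcal X$, the bounds differ by factors logarithmic in $|\mathcal X|$, $G(b)$ and $T$. On the standard simplex, $G(b)=1/\min_ib_i-1$, which recovers the stochastic multi-armed rate of Müller et al. (2025).

## 5 Proof Techniques

This section is informal. Complete proofs are in Appendices B–D.

**Upper bound.** At the John center, a mean-zero lottery can always give the D-optimal design weight about $1/d$. Exploring at this weight yields only the exponent $3/2$. To raise the weight, we split the parameter into well-measured and poorly measured directions.

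John's contact points bound the error from the well-measured directions uniformly over $K$. If the poorly measured part of the parameter is small, we discard it and are done. If it is large, even a very noisy estimate of it gives an improvement inside the John ellipsoid. With about $\sigma^2d^{5/2}/W^2$ samples, this improvement pays for doubling the exploration weight. Once the weight reaches about $d^{-1/2}$, least squares is accurate.

**Lower bound.** The action set consists of a unit ball and a binary code placed at distance about $d$ from it. The ball is the John ellipsoid.

If the parameter is a uniformly random sign vector, all distant arms are almost certainly bad. Gains inside the ball can then pay for them in only about a $d^{-1/2}$ fraction of rounds. If the parameter is a codeword, one distant arm is excellent. We choose the code so that every algorithm needs $\Omega(d)$ nats of information to distinguish these cases. That takes about $d^2\sigma^2/\Delta^2$ distant pulls, and hence $d^{5/2}\sigma^2/\Delta^2$ rounds.

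## 6 Conclusion

The welfare floor of a lottery does not determine the cost of protecting it. Four centers with the same worst-case floor give three different regret exponents. A designer who can choose the baseline obtains the floor $1/(d+1)$, full protection and near-optimal Nash regret by choosing the D-optimal mean or the centroid.

We have not optimized constants or logarithms, and we do not address computation. A characterization for each individual action set with exponentially many arms remains open.

# Appendix

## A Related Works

**Works on Nash regret.** The model and the John-ellipsoid floor come from the papers discussed in Section 1. Sarkar, Dutta and Ray Chowdhury (2026) study the minimax price of negative-power welfare for multi-armed bandits. These works optimize aggregate welfare and impose no comparison between each round and a baseline.

**Works on baseline protection.** Conservative linear bandits allow a positive loss relative to the baseline, either cumulatively (Kazerouni et al., 2017) or per round (Khezeli and Bitar, 2020; Moradipari et al., 2020). They use that allowance to explore.

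The closest work is Müller et al. (2025). For a comparator that gives every arm probability at least $\delta$, they obtain constant regret against the comparator and $\widetilde O(\sqrt T/\delta)$ adversarial regret. They prove a lower bound of order $\sqrt{T/\delta}$, match it up to logarithms in the stochastic case, and also treat extensive-form games. Hu et al. (2026a,b) consider delays and semi-bandits. We know of no earlier result on how the optimal rate in linear bandits depends on the protected center.

**Techniques.** Algorithm 1 is built on phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Using Gaussian width as a design criterion follows Katz-Samuels et al. (2020). Doubling the weight of an aggressive strategy as gains appear goes back to Even-Dar et al. (2008). Mansour et al. (2015) similarly pay for exploration with exploitation.

Our code argument adapts soft covering (Wyner, 1975), with the doubly exponential concentration used by Cuff (2016). Meisami (2026) proves a related two-prior lower bound for optimal-value estimation on the cube, using moment matching.

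## B Regret Analysis for GuardLinBandit

Throughout, $T\ge T_0$.

### B.1 Preliminaries

**Fact B.1.**

(a) *Talagrand's comparison inequality* (Vershynin, 2018, Theorems 8.5.5 and 8.6.1, Proposition 7.5.2). There is an absolute constant $C_0\ge1$ with the following property. Suppose $\langle u,\xi\rangle$ is centered and $s$-sub-Gaussian for every unit vector $u$. For bounded $A$ and $\kappa\ge1$, with probability at least $1-2e^{-\kappa^2}$,
$$\sup_{a,a'\in A}\langle\xi,a-a'\rangle\le C_0\kappa s\ \mathbb E\sup_{a\in A}\langle g,a\rangle .$$

(b) *John's theorem and its converse* (Ball, 1992). The unit ball $B\subseteq K\subset\mathbb R^k$ is the John ellipsoid if and only if there are contact points $u_i$ and weights $c_i>0$ with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^\top=I$. At most $k(k+3)/2$ points are needed. In that case $\langle u_i,x\rangle\le1$ on $K$, and $K\subseteq kB$.

(c) *Mean width of centroid bodies* (Milman, 2015, Theorem 1.2 and (1.3)). Let $Y$ be a log-concave vector in $\mathbb R^k$ with mean zero and identity covariance. Then
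$$\mathbb E_g\big(\mathbb E_Y|\langle g,Y\rangle|^k\big)^{1/k}=O\big(k\log^2(1+k)\big).$$

We also use that a set of at most $|\mathcal X|$ points in a ball of radius $R$ in $\mathbb R^k$ has Gaussian width at most $R\sqrt h$.

**Lemma B.2.** *If a mean-zero lottery $\pi$ with nonsingular covariance satisfies $\max_{\mathcal X}\|\Sigma_\pi^{-1/2}x\|^2\le G$, then $G\ge k$ and $\gamma(0)\ge1/G$.*

*Proof.* The first claim follows from $\mathbb E_\pi\|\Sigma_\pi^{-1/2}x\|^2=k$.

Let a linear function $\varphi$ have range $[-a,M]$ on $K$. Since $\mathbb E_\pi(M-\varphi)(\varphi+a)\ge0$, we have $\mathbb E_\pi\varphi^2\le Ma$. Cauchy–Schwarz gives $M^2\le G\,\mathbb E_\pi\varphi^2$, so $M\le Ga$. This holds for every $\varphi$, which means $-K/G\subseteq K$. ∎

**Lemma B.3 (Building blocks).** *Condition on the history before a call to Batch$(\pi,n)$, and let $y$ be the mean of $\pi$.*

1. *The batch is well defined, and each of its rounds has expected advantage $(n/\ell)f(y)$.*
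2. *In (4), every unit marginal of $\xi=\widehat\zeta-\zeta$ is centered and $\sigma/\sqrt{\beta n}$-sub-Gaussian.*
3. *If the batch implements Probe$(y',\varepsilon)$, then $Z-f(y')$ is centered and $\sqrt V$-sub-Gaussian, with $V\le\varepsilon^2/\kappa^2$. Under Gaussian noise it is exactly $N(0,V)$.*

*Proof.* The rounding excesses $n_a-n\pi(a)$ sum to at most $2D$, and $\ell_0\ge H-2D\ge2D/\gamma$. Hence $y_0\in-\gamma K\subseteq K$. The expected sum of the arms in the batch is $ny$, and the order is uniform. This proves part 1.

The errors $\widehat\mu_a-\mu(a)$ are independent, with variance proxies $\sigma^2/n_a$. Also $\sum_a\nu(a)(a-m)\mu(a)=\Sigma\theta$, so $\xi$ is centered. For a unit vector $u$, the variance proxy of $\langle u,\xi\rangle$ is at most
$$\sigma^2\sum_a\frac{\nu(a)^2\langle u,\Sigma^{-1/2}(a-m)\rangle^2}{n\beta\nu(a)}\le\frac{\sigma^2}{\beta n}.$$

For part 3, $\mathbb EZ=(f(y')+\alpha f(y'))/(1+\alpha)=f(y')$. Using $(p-q)^2\le p^2+q^2$ for $p,q\ge0$, we get
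$$V\le\frac{\sigma^2}{n(1+\alpha)^2}\Big(\frac{1+\alpha}{\alpha}+1+\alpha\Big)=\frac{\sigma^2}{n\alpha}=\frac{\varepsilon^2}{\kappa^2}.\qquad∎$$

### B.2 Protection

**Lemma B.4.** *With either Phase I subroutine, $\mu_t\ge\mu(b)-2T^{-4}$ for all $t$. Under $N(0,\sigma^2)$ noise, $\mu_t\ge\mu(b)$.*

*Proof.* Divide the run into blocks: calls to Guard, mean-zero batches outside such calls, and single mean-zero rounds after a failed guard. The start and length of each block are determined by the preceding history. In particular, both outcomes of a guard take the same number of rounds. It therefore suffices to bound each round's expected advantage given the history before its block.

This is zero except in the second batch of a guard. There $\delta\le e^{-\kappa^2/2}=T^{-4}$, so $-\delta y/(1-\delta)\in K$. If $p$ is the probability of passing, the expected advantage is
$$\frac n\ell\Big(p-(1-p)\frac{\delta}{1-\delta}\Big)f(y)=\frac n\ell\cdot\frac{p-\delta}{1-\delta}\,f(y).$$

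Under Gaussian noise, $p=\Pr\{N(f(y),V)\ge\varepsilon\}$, so $(p-\delta)f(y)\ge0$.

For general noise, recall that $|f|\le1$. If $f(y)<0$, then $p\le T^{-4}$ and the expression is at least $-T^{-4}$. If $f(y)\ge0$, it is at least $-\delta/(1-\delta)\ge-2T^{-4}$. ∎

### B.3 Accuracy of the Estimates

For the analysis, complete every batch that starts by round $T$. Let $\mathcal G$ be the event that the following hold for all these batches.

- Every Probe$(y,\varepsilon)$ has $|Z-f(y)|\le\varepsilon$.
- Every estimate returned by FixedDesign or in Phase II is accurate.
- Each time JohnBootstrap computes $\widehat\zeta$, we have $|\langle\xi,u\rangle|\le\tau\|u\|$ whenever $u$ is a coordinate vector, $u=Q\zeta$, or $u=P\Sigma^{-1/2}u_i$ for a John contact point $u_i$.

In the second item, the error is $\langle\xi,\Sigma^{-1/2}(x-x')\rangle$, where $\Sigma$ is the covariance of the design used. Fact B.1(a) applies with width $w(\pi^\circ)$ for FixedDesign. In Phase II it applies with width at most $\sqrt{dh}$, by (2).

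In the third item, $P$ and $Q$ are determined before the batch, so Lemma B.3 applies. There are at most $T$ batches and at most $2D\le T$ conditions per batch. Each condition fails with conditional probability at most $2T^{-4}$. Thus $\Pr(\mathcal G)\ge1-2T^{-2}$.

**Lemma B.5 (JohnBootstrap).** *Suppose $\mathcal G$ holds and $f\ge\Delta-W$ on $S$. Then every guard in JohnBootstrap passes, every batch has $f(y)\ge0$, and the returned estimate is accurate. The subroutine uses $O(\log d)$ batches, each of nominal length at most $N$.*

*Proof.* Put $r_0=W/(16\sqrt d)$. On $\mathcal G$ we have $\|\xi\|\le\sqrt d\,\tau$. By definition,
$$\tau^2=\frac{W^2}{2^{19}\beta d^{5/2}}. \tag{5}$$
Since $\beta\ge1/(2d)$, it follows that $\tau\le r_0/2$.

*Return at step 2.* By (2), the error is at most $2\sqrt d\,\|\xi\|\le2d\tau\le W/8$. By (5), the test in step 2 is equivalent to $\beta\ge2^{-11}d^{-1/2}$. Hence there are $O(\log d)$ iterations, and $\beta\le1/2$ throughout. Whenever step 3 is reached, $r_0<\sqrt d\,\tau$.

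*A large unresolved component gives an improvement.* Suppose $r=\|Q\zeta\|\ge r_0$. Then
$$\langle\zeta,Q\widehat\zeta\rangle\ge r^2-\tau r\ge r^2/2,\qquad \|Q\widehat\zeta\|\le r+\sqrt d\,\tau .$$
The function $r\mapsto r^2/(r+\sqrt d\,\tau)$ is increasing. Therefore
$$f(v)=\frac{\langle\zeta,Q\widehat\zeta\rangle}{L\|Q\widehat\zeta\|}\ge\frac{r_0^2}{4L\sqrt d\,\tau}=\frac{W^3}{2^{15}d^{5/2}\tau^2}=16\beta W .$$
In this case the probe returns at least $15\beta W$.

*Return at step 4.* By the previous paragraph, $\|Q\zeta\|<r_0$. For $x,x'\in S$, the error equals
$$\langle\Sigma^{-1/2}P\xi,\,x-x'\rangle-\langle Q\zeta,\,\Sigma^{-1/2}(x-x')\rangle .$$
The second term has absolute value at most $2\sqrt d\,r_0=W/8$.

For the first term, Fact B.1(b) gives $x=\sum_ic_i\langle u_i,x\rangle u_i$ and $\sum_i c_i=k$. Since $\sum_ic_i\langle u_i,x\rangle=0$, every $x\in K$ satisfies
$$\sum_ic_i|\langle u_i,x\rangle|=2\sum_ic_i\langle u_i,x\rangle_+\le2d .$$
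On $\mathcal G$ we have $|\langle\Sigma^{-1/2}P\xi,u_i\rangle|\le\tau/L$ for every $i$. So the first term has absolute value at most $4d\tau/L=W/8$, and the estimate is accurate.

*Continuing to step 5.* Here $f(v)\ge14\beta W$ before doubling, which is $7\beta W$ after doubling. Also $f(m)\ge-W$. The new mean $y=\beta m+(1-\beta)v$ therefore satisfies
$$f(y)\ge-\beta W+\tfrac72\beta W\ge2\beta W,$$
and the guard passes.

*Lengths.* Both $v$ and $y$ have norm at most $1+\beta d$. Since $B\subseteq K$, their probes have $\alpha\ge1/(1+\beta d)$. Their nominal lengths are at most
$$\frac{\kappa^2\sigma^2(1+\beta d)}{\beta^2W^2}\le\frac{2(d+1)^2\kappa^2\sigma^2}{W^2}\le N.\qquad∎$$

### B.4 Nash Regret

**Proposition B.6.** *Let $\Gamma=w(\pi^\circ)^2+dh+1/\gamma$ for FixedDesign, and $\Gamma=d^{5/2}\log d$ for JohnBootstrap. Then*
$$\mathrm{NR}_T=O\big(\sigma\sqrt{\Gamma/T}\,\log(4/\gamma)\log T\big).$$

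*Proof.* **Invariant.** On $\mathcal G$, we show by induction that each epoch starts with an optimal arm in $S$ and with $f\ge\Delta-W$ on $S$. This holds initially, since $\mu$ takes values in $[0,1]$. An accurate estimate retains the optimal arm and leaves only arms with gap at most $W/2$.

In Phase I the estimate is accurate, by $\mathcal G$ and Lemma B.5. At the switch, $\Delta\ge f(m)\ge3\varepsilon_*$. Every Phase II design thus has $f(m)\ge\Delta-W\ge2\varepsilon_*$. Its guard passes and its estimate is accurate. This completes the induction.

If the probe in step 2 of Algorithm 1 does not cause a switch, then $f(m)<5W$ and $\Delta<6W$. Consequently, $\Delta\le12W$ in every epoch that starts in Phase I. In particular, $\Delta\le12\varepsilon_*$.

**Average regret.** Charge each round its expected regret given the history before its batch. These charges have expected total $T\cdot\mathrm{AR}_T$. By Lemma B.3, a batch with $\ell'$ rounds inside the horizon is charged at most
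$$\min\{n,\ell'\}\,(\Delta-f(y))+H+1. \tag{6}$$

A complete epoch lasts at least $\sigma^2/W^2$ rounds, so the number $E$ of epochs is $O(\log T)$. The terms $H+1$ therefore total $O(H\log d\log T)$, which is $O(\sigma\sqrt T)$ for $T\ge T_0$.

First exclude the probes inside Phase II guards. The remaining batches of an epoch have total nominal length at most $A/W^2$, for some $A=\Theta(\kappa^2\sigma^2\Gamma)$. On $\mathcal G$, each has $\Delta-f(y)\le12W$. Split the epochs at $W_0=\sqrt{A/T}$. The first terms in (6) then sum to at most
$$\sum_{W\ge W_0}\frac{12A}{W}+12W_0T\le36\sqrt{AT}.$$

Each excluded probe has nominal length at most $\kappa^2\sigma^2/(\gamma\varepsilon_*^2)\le A/\varepsilon_*^2$. Together they contribute at most
$$12\varepsilon_*\min\{EA/\varepsilon_*^2,\,T\}\le12\sqrt{EAT}.$$
The complement of $\mathcal G$ contributes at most $2/T$ in expectation. Hence $\mathrm{AR}_T=O(\sigma\sqrt{\Gamma/T}\log T)$.

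**Nash regret.** If $\mu^*\le8T^{-4}/\gamma$, the bound follows from $\mathrm{NR}_T\le\mu^*$. Otherwise, (1) and Lemma B.4 give $\mu_t/\mu^*\in[\gamma/4,1]$. On this interval, convexity gives $-\log u\le2\log(4/\gamma)(1-u)$. Using $1-e^{-x}\le x$, we conclude that
$$\mathrm{NR}_T\le\frac{\mu^*}T\sum_t\log\frac{\mu^*}{\mu_t}\le2\log(4/\gamma)\,\mathrm{AR}_T.\qquad∎$$

### B.5 Upper Bounds in Theorems 4.1 and 4.2

Lemma B.4 gives protection in every case. For $c_J$, apply Proposition B.6 with JohnBootstrap. For the other centers, use FixedDesign as follows.

**D-optimal mean.** Take $\pi^\circ=\nu_{\mathcal X}$. By (2), $w(\pi^\circ)\le d$.

**Minkowski center.** Let $m$ be the mean of $\nu_{\mathcal X}$, and take $\pi^\circ=(\nu_{\mathcal X}+d\,\pi_{-m/d})/(d+1)$. Its covariance dominates $\Sigma_{\nu_{\mathcal X}}/(d+1)$, so $w(\pi^\circ)\le d\sqrt{d+1}$.

**Centroid.** Choose coordinates in which a uniform point $Y$ of $K$ has identity covariance. Obtain $\pi^\circ$ by drawing $Y$ and then an arm from $\pi_Y$. Then $\Sigma_{\pi^\circ}\succeq I$, so Jensen's inequality gives $w(\pi^\circ)\le\mathbb E\sup_K\langle g,x\rangle$.

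Fix $g$, and let $x\in K$ attain $M=\max_K|\langle g,\cdot\rangle|$. On the set $\frac34x+\frac14K$, which has probability $4^{-k}$, we have $|\langle g,\cdot\rangle|\ge M/2$. Thus $M\le8(\mathbb E_Y|\langle g,Y\rangle|^k)^{1/k}$. Fact B.1(c) gives $w(\pi^\circ)=O(d\log^2d)$.

**Positive $\lambda$.** For any of the four centers $c$, put $b'=(1-\lambda)c+\lambda c_D$. Then $\mu(b')\ge(1-\lambda)\mu(c)$. Also $\gamma(b')\ge1/d$, because the points with $\gamma\ge1/d$ form a convex set. The lottery $(1-\lambda)\pi_c+\lambda\nu_{\mathcal X}$ has mean $b'$ and width at most $d/\sqrt\lambda$. Protecting $b'$ therefore gives regret $\widetilde O(\sigma d/\sqrt{\lambda T})$. Use this algorithm if $\lambda\ge\rho_c$, and protect $c$ itself otherwise. ∎

## C Lower Bounds in Theorems 4.1 and 4.2

Put $q=\lfloor(d-1)/2\rfloor$ and $q'=d-1-q\ge q$. We take $q$ larger than a suitable absolute constant. Let $U$ be the uniform distribution on $\{\pm1\}^q$.

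### C.1 The Code

**Lemma C.1.** *There is a multiset $\mathcal C=-\mathcal C$ in $\{\pm1\}^q$ that spans $\mathbb R^q$ and has the following properties.*

(a) $\Pr_{s\sim U}\{\max_{z\in\mathcal C}\langle s,z\rangle>q/4\}\le e^{-q/100}$.

(b) *For every polynomial $\Psi$ of degree at most two,*
$$\big|\Pr_{s\sim\mathcal C}\{\Psi(s)>0\}-\Pr_{s\sim U}\{\Psi(s)>0\}\big|\le e^{-q/200}.$$

*Proof.* Draw $M=\lceil e^{q/64}\rceil$ independent points from $U$ and add their negatives. By Hoeffding's inequality, the probability in (a) is at most $2Me^{-q/32}\le e^{-q/100}$.

The sets $\{\Psi>0\}$ have VC dimension at most $(q+1)^2$. By the Sauer–Shelah lemma, they induce $2^{O(q^3)}$ subsets of the cube. For each subset, the original $M$ points violate (b) with probability at most $2\exp(-2Me^{-q/100})$. A union bound gives a sample that satisfies (b). Adding negatives preserves (b), because $U$ and the family of polynomials are invariant under $s\mapsto-s$.

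Finally, if $v\ne0$, then $\Pr_U\{\langle v,s\rangle^2>0\}\ge1/2$. By (b), $\mathcal C$ is not contained in $v^\perp$. ∎

### C.2 The Action Sets

Arms are points $(u,z)\in\mathbb R^{q'}\times\mathbb R^q$, embedded in $\mathbb R^d$ as $(u,z,1)/(2d)$. Each arm is either *near* or *far*. In both constructions, $\psi(u)$ is an affine function that equals $1$ on far arms.

**The John set.** The near arms form the unit ball $B\subset\mathbb R^{d-1}$. The far arms are $\{qe_1\}\times\mathcal C$. Put $\psi(u)=u_1/q$ and $\rho=q^{-1/2}$.

Let $\mathcal S\subset\mathbb R^{q'}$ be a centered regular simplex with inradius $1$ and a vertex at $q'e_1$. Then
$$B\subseteq K\subseteq\mathcal S\times[-1,1]^q .$$
The contact points of the two factors together satisfy the conditions of Fact B.1(b). So $B$ is the John ellipsoid of the product, and hence of $K$. Thus $b=c_J=0$.

**The Minkowski set.** The near arms are $(e_i,0)$ for $i\le q'$. The far arms are $\{0\}\times\mathcal C$. Put $\psi(u)=1-\sum_iu_i$ and $\rho=1/q$.

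For each $j$, the $q'+2$ affine functions $u_1,\dots,u_{q'},(\psi+z_j)/2,(\psi-z_j)/2$ are nonnegative on $K$, have maximum $1$, and sum to $1$. As in (1), each is at least $\gamma/(1+\gamma)$ at a point of symmetry $\gamma$. Hence $\gamma\le1/(q'+1)$. Equality is possible only at the point $b$ with $z=0$ and all $u_i=1/(q'+2)$.

For every $z\in\mathcal C$, this point is the average of the near arms and the two arms $(0,\pm z)$. It therefore attains equality, and is the unique Minkowski center. It has $\psi(b)=2/(q'+2)$.

**The rewards.** Put $\eta=\lambda+\rho$ and $\epsilon=\sigma/(200\sqrt{\eta T})$. For $s\in\{\pm1\}^q$, use $N(0,\sigma^2)$ noise and the mean rewards
$$\mu_s=\epsilon q\,(2+F_s),\qquad F_s(u,z)=\frac{\langle s,z\rangle}q-\frac{\psi(u)}2 .$$
Both constructions have the following properties.

- Far arms have $F_s=\langle s,z\rangle/q-1/2$ and $\|z\|^2=q$.
- Near arms have $|F_s|\le2\rho$ and $\|z\|^2\le1\le q\rho$. Some near arm has $F_s=0$.
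- The baseline has $-\rho\le F_s(b)\le0$.

In particular, $\mu_s\ge0$. The embedded arms span $\mathbb R^d$ and lie in the unit ball. The parameter has norm $O(\epsilon d^3)\le1$ for $T\ge T_0$. Thus Assumption 2.1 holds.

### C.3 The Regret Bound

Fix an algorithm that satisfies (3) on average over $t$. Let $\mathbb P_s$ be the law of its transcript $\mathcal H$ on instance $s$. Let $\phi_s$ be its expected fraction of far pulls, and put $\bar\phi=\mathbb E_U\phi_s$. Call $s$ *ordinary* if $\max_{z\in\mathcal C}\langle s,z\rangle\le q/4$.

**Step 1: far pulls are limited.** For $T\ge T_0$ we have $T\epsilon q\rho\ge1$. Protection then gives
$$\frac1T\sum_t\mathbb E_sF_s(x_t)\ge-2\lambda-\rho-\frac1{T\epsilon q}\ge-2\eta .$$
For ordinary $s$, the left side is at most $2\rho-\phi_s/4$, so $\phi_s\le16\eta$. Lemma C.1(a) gives $\bar\phi\le17\eta$.

**Step 2: information is limited.** Let $s\sim U$, and let $s^i$ denote $s$ with coordinate $i$ flipped. Independence of the coordinates and convexity of relative entropy give
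$$I(s;\mathcal H)\le\sum_iI(s_i;\mathcal H\mid s_{-i})\le\frac12\sum_i\mathbb E_U\,\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i}).$$
By the chain rule for Gaussian observations, the right side equals
$$\frac{\epsilon^2}{\sigma^2}\,\mathbb E\sum_t\|z_t\|^2\le\frac{\epsilon^2T}{\sigma^2}(q\bar\phi+1)\le\frac{18q}{40000}.$$

**Step 3: the code cannot be detected.** Put $\mathbb P=\mathbb E_U\mathbb P_s$, $\mathbb P'=\mathbb E_{\mathcal C}\mathbb P_s$ and $\Lambda_s=d\mathbb P_s/d\mathbb P$. The algorithm's action probabilities cancel in this ratio. So, for a fixed transcript, $\log\Lambda_s$ is a polynomial of degree at most two in $s$.

Let $R=e^{q/400}$. Apply Lemma C.1(b) to the level sets of $\Lambda_s$, and use $\mathbb E_U\Lambda_s=1$:
$$\begin{aligned}\frac{d\mathbb P'}{d\mathbb P}&\ge\int_0^R\Pr_{s\sim\mathcal C}\{\Lambda_s>a\}\,da\\&\ge\mathbb E_U\min\{\Lambda_s,R\}-e^{-q/400}\\&\ge1-\mathbb E_U\big[\Lambda_s\mathbf 1\{\Lambda_s>R\}\big]-e^{-q/400}.\end{aligned}$$
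Integrating the positive part of $1-d\mathbb P'/d\mathbb P$ gives
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\Pr\{\log\Lambda_s>q/400\}+e^{-q/400}.$$
Here the probability is over $s\sim U$ and $\mathcal H\sim\mathbb P_s$. Under this law, $\log\Lambda_s$ has mean $I(s;\mathcal H)$. Its negative part has mean at most $1$, since $x\log(1/x)\le1$. Markov's inequality and Step 2 now give
$$\mathrm{TV}(\mathbb P,\mathbb P')\le0.18+400/q+e^{-q/400}\le1/4 .$$

**Step 4: some instance has large regret.** If $\bar\phi\ge1/8$, some ordinary $s$ has $\phi_s\ge1/10$. On that instance each far pull loses at least $\epsilon q/4$. Hence $\mathrm{AR}_T\ge\epsilon q/40$.

If $\bar\phi<1/8$, Step 3 gives a codeword $s$ with $\phi_s\le3/8$. The far arm with $z=s$ has $F_s=1/2$. So each near pull loses at least $\epsilon q(1/2-2\rho)\ge\epsilon q/4$, and $\mathrm{AR}_T\ge\epsilon q/8$.

In either case,
$$\mathrm{AR}_T\ge\frac{\sigma q}{8000\sqrt{(\lambda+\rho)T}} .$$
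This proves the bounds for $c_J$ and $c_M$. At $\lambda=1$ the constraint is vacuous, so the bound $\Omega(\sigma d/\sqrt T)$ applies to every algorithm. This covers $c_D$ and $c_G$. ∎

## D Arbitrary Baselines (Proof of Theorem 4.3)

Place the origin at $b$ and write $G=G(b)$. Lemma B.2 gives $G\ge d-1\ge16$ and $1/\gamma\le G$.

**Upper bound.** Choose $\pi^\circ$ within a factor of two of the infimum that defines $G$. Then $w(\pi^\circ)^2\le2Gh$, so Proposition B.6 applies with $\Gamma=O(Gh)$.

**Lower bound.** Fix a small constant $\mu_0>0$. Because $\mathcal X$ has an intercept, the means $\mu_0+\langle\vartheta,x\rangle$ satisfy Assumption 2.1 for all sufficiently small $\vartheta$. Let $\mathbb P_\vartheta$ be the transcript law of a protective algorithm on this instance with Gaussian noise. Let $\pi$ be the time-averaged law of its arms under $\mathbb P_0$, with mean $\bar x$. Implicit constants below may depend on $\mathcal X,b,\sigma$, but not on the algorithm.

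We first show that $\|\bar x\|=O(T^{-1/4})$. If $\bar x\ne0$, take $\vartheta=-T^{-3/4}\bar x/\|\bar x\|$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_\vartheta)=O(T^{-1/4})$. The average advantage under $\mathbb P_\vartheta$ is therefore $-T^{-3/4}\|\bar x\|+O(1/T)$. Protection makes it at least $-1/T$, which proves the claim.

For large $T$, it follows that $-2\bar x\in K$. The lottery $\frac12\pi+\frac14\pi_{-2\bar x}+\frac14\pi^\circ$ has mean zero. Its covariance satisfies
$$\Sigma\succeq\tfrac12\mathbb E_\pi xx^\top+\tfrac14\Sigma_{\pi^\circ}.$$
By the definition of $G$, some arm $x'$ has $\|\Sigma^{-1/2}x'\|^2\ge G$. Put $\varphi=\Sigma^{-1}x'/\|\Sigma^{-1/2}x'\|$. Then
$$\langle\varphi,x'\rangle\ge\sqrt G,\qquad\mathbb E_\pi\langle\varphi,x\rangle^2\le2,\qquad\|\varphi\|=O(1).$$

Take $\vartheta=\sigma\varphi/(4\sqrt T)$, which is admissible for large $T$. We have $\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le1/16$, so the total variation distance is at most $1/4$. Markov's inequality gives
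$$\pi\{\langle\varphi,x\rangle\ge\sqrt G/2\}\le8/G\le1/2 .$$
Under $\mathbb P_\vartheta$, an expected fraction of at least $1/4$ of the rounds therefore has gap at least $\sigma\sqrt G/(8\sqrt T)$. Hence
$$\mathrm{NR}_T\ge\mathrm{AR}_T\ge\frac\sigma{32}\sqrt{\frac GT}.\qquad∎$$
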